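\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ky}{\kappa_{\mathrm{y}}}
\newcommand{\kz}{\kappa_{\mathrm{z}}}
\newcommand{\dy}{d_{\mathrm{y}}}
\newcommand{\lip}{\mathrm{lip}}

\title{Values Are Enough: \\ Short Proofs for Wasserstein Learning with Mixed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} With discrete features, Wasserstein classification and regression lead to convex programs with exponentially many constraints. The main theorem of Belbasi, Selvi and Wiesemann states that these programs are nevertheless solvable in polynomial time. We give a simpler proof of this theorem in its full generality. \\
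\textbf{Methodology/results:} We eliminate the slack variables and, with them, the entire exponential family of constraints. What remains is one convex function whose values have a closed form. The proof builds no separation oracle for the feasible region, needs no bounds on the slack variables, and dispenses with the original hypothesis on subgradients. The closed form also yields an exact reformulation of polynomial size. Finally, we give a short direct proof of the companion theorem that no regularizer reproduces the robust objective, and we extend it to every Wasserstein radius. \\
\textbf{Managerial implications:} For the standard loss functions, a robust model with discrete features can be passed to a conic solver as a single program of polynomial size.
\end{abstract}

\section{Introduction}

Prediction models in operations management are often trained on small datasets in which many attributes are categorical. Wasserstein learning guards such models against overfitting by minimizing the worst expected loss over a ball of distributions around the data. For continuous features and linear predictors, this leads to convex programs of moderate size \citep{SKM19}. For discrete features, the same derivation produces a constraint for every combination of feature values.

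\citet{BSW26} collect the resulting programs in one unified representation. Their main result (Theorem~3 of that paper) is that this representation can be solved in polynomial time. They also show (Theorem~4 of that paper) that for large radii, the robust objective is not a regularized empirical loss. We revisit both theorems and make three contributions.
\begin{enumerate}
\item[\emph{(i)}] On the side of \emph{complexity}, we derive the main theorem from a closed form for the optimal slack variables and a textbook result on convex minimization. Function values suffice, and the solution that we compute satisfies the exponentially many constraints exactly.
\item[\emph{(ii)}] On the side of \emph{computation}, we turn the closed form into a convex program of polynomial size, for every convex loss covered by the unified representation.
\item[\emph{(iii)}] On the side of \emph{modeling}, we rule out regularizers by comparing two datasets. The argument uses no duality and applies to all radii and all output weights.
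\end{enumerate}

The closest earlier work is that of \citet{SBHW22} on logistic regression and its generalization by \citet{BSW26}. Both papers find a most violated constraint by fixing the number of altered features and sorting the features by their effect. That observation is theirs, and our closed form rests on it; we reprove it and shorten the route from there to the theorem. \citet{SJGV25} study logistic regression with fixed labels and feature-dependent transportation costs. They separate constraints by dynamic programming and derive a longest-path reformulation, which has polynomial size for unit costs. Our reformulation instead uses the standard linear description of a sum of largest entries \citep{OT03,BS04}, a direction suggested in the conclusions of \citet{BSW26}.

Section~\ref{sec:model} states the problem and the model of computation. Section~\ref{sec:closed} presents the closed form and the reformulation, and Section~\ref{sec:complexity} contains the two theorems. We compare our arguments with the earlier ones in Section~\ref{sec:comparison} and conclude in Section~\ref{sec:conclusions}. The proofs are in Appendix~A. Appendix~B, which is optional, replaces the textbook result by an elementary argument when exact subgradients are available.

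\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\mathbf{1}$ for the all-ones vector, $\mathbf{e}_j$ for the $j$-th unit vector and $\lip(L)$ for the Lipschitz modulus of $L$. The sum of the $k$ largest entries of a vector $\bc$ is $S_k(\bc)$, with $S_0(\bc)=0$. The closed Euclidean ball with center $\bt$ and radius $\eta$ is $\mathcal{B}(\bt,\eta)$, and the $\eta$-interior of a set $\Theta$ is $\{\bt:\mathcal{B}(\bt,\eta)\subseteq\Theta\}$.

\section{Mixed-Feature Wasserstein Learning}\label{sec:model}

The data are $N$ samples $(\bx^n,\bz^n,y^n)\in\mathbb{X}\times\Z\times\mathbb{Y}$. Here $\mathbb{X}\subseteq\R^{M_{\mathrm{x}}}$ holds the continuous features, and $\mathbb{Y}=\{\pm1\}$ (classification) or $\mathbb{Y}\subseteq\R$ (regression) holds the output. The $K$ discrete features range over
\[
\Z=\Z(k_1)\times\dots\times\Z(k_K)\subseteq\R^{M_{\mathrm{z}}},
\qquad
\Z(k_m)=\{\bz_m\in\{0,1\}^{k_m-1}:\mathbf{1}^\top\bz_m\le1\},\quad k_m\ge2 .
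\]
Let $H(\bz,\bz')$ count the features $m\in[K]$ with $\bz_m\ne\bz'_m$. Moving unit mass from $(\bx,\bz,y)$ to $(\bx',\bz',y')$ costs
\[
\lVert\bx-\bx'\rVert+\kz H(\bz,\bz')^{1/p}+\ky\dy(y,y'),
\]
where $p\ge1$, $\kz>0$ and $\ky\in(0,\infty]$. The distance $\dy$ is the discrete metric in classification and $|y-y'|$ in regression; the choice $\ky=\infty$ forbids changes of the output. The ball $\mathfrak{B}_\epsilon(\widehat{\mathbb{P}}_N)$ consists of the distributions whose optimal transport cost from the empirical distribution $\widehat{\mathbb{P}}_N$ is at most $\epsilon$. The learner chooses $\bbeta=(\beta_0,\bbeta_{\mathrm{x}},\bbeta_{\mathrm{z}})$ to minimize
\begin{equation}\label{eq:dro}
\sup_{\mathbb{Q}\in\mathfrak{B}_\epsilon(\widehat{\mathbb{P}}_N)}\mathbb{E}_{\mathbb{Q}}[l_{\bbeta}(\bx,\bz,y)] .
\end{equation}
With the prediction $\hat y=\beta_0+\bbeta_{\mathrm{x}}^\top\bx+\bbeta_{\mathrm{z}}^\top\bz$, the loss $l_{\bbeta}$ equals $L(y\hat y)$ in classification and $L(\hat y-y)$ in regression, where $L:\R\to\R_+$ is convex, Lipschitz continuous and not constant.

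The main theorem concerns the \emph{unified representation}
\begin{equation}\label{eq:unified}
\begin{array}{l@{\quad}l}
\text{minimize} & f_0(\bt,\bsig)\\[1mm]
\text{subject to} & f_{ni}(g_{ni}(\bt,\bz))-h_{ni}(\bt,H(\bz,\bz^n))\le\sigma_n
\qquad\forall n\in[N],\ \forall i\in\mathcal{I},\ \forall\bz\in\Z\\[1mm]
& \bt\in\Theta,\ \ \bsig\in\R^N_+ .
\end{array}
\end{equation}
The set $\mathcal{I}$ is finite and $\Theta\subseteq\R^M$ is convex. The objective $f_0:\R^M\times\R^N_+\to\R$ is convex and non-decreasing in $\bsig$. Each $f_{ni}:\R\to\R$ is convex, each $g_{ni}$ is bi-affine, and each $h_{ni}(\cdot,k):\R^M\to\R$ is concave, with arbitrary dependence on $k\in\{0,\dots,K\}$. This is problem~(4) of \citet{BSW26}, with the fixed data $(\bx^n,y^n)$ and the exponent $1/p$ absorbed into the functions. Their Theorem~1 casts their classification and regression problems in this form. That result motivates~\eqref{eq:unified}, but none of our proofs uses it.

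Polynomial time refers to the bit model, and the $g_{ni}$ have given rational coefficients. We call a function \emph{computable} if its value at a rational point can be approximated within any rational $\eta>0$ in time polynomial in the encoding lengths of the instance, the point and $\eta$. As usual, a compact and full-dimensional set $\Theta$ comes with rational bounds $0<r\le1\le R$ such that $\Theta\subseteq\mathcal{B}(\bm0,R)$ and $\Theta$ contains some ball of radius $r$, whose center is not given.\footnote{If no $r$ is supplied, one may take $r=\min\{\delta,1\}$ for the target accuracy $\delta$. This is valid whenever the feasible region has a non-empty $\delta$-interior, which is the only case in which the weak optimization theorem invoked by \citet{BSW26} promises a solution.} A \emph{weak separation oracle} receives a rational point $\bt$ and a rational $\eta>0$. It either confirms that $\bt$ is within distance $\eta$ of $\Theta$, or it returns a rational $\bw$ with $\lVert\bw\rVert_\infty=1$ and $\bw^\top\bt'\le\bw^\top\bt+\eta$ for all $\bt'$ in the $\eta$-interior of $\Theta$.

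\section{Closed-Form Constraint Evaluation}\label{sec:closed}

Fix a constraint group $(n,i)$ and write $f,g,h$ for $f_{ni},g_{ni},h_{ni}$. Let $\mathcal{N}_m$ contain the $k_m-1$ vectors of $\Z$ that differ from $\bz^n$ in feature $m$ only. For $\bt\in\R^M$ and $\mu\in\{\pm1\}$, set
\[
\bar g=g(\bt,\bz^n),
\qquad
c^\mu_m=\max_{\bz\in\mathcal{N}_m}\mu\,[g(\bt,\bz)-\bar g]\quad\text{for } m\in[K].
\]
Thus $c^\mu_m$ is the largest change of $g$ in direction $\mu$ that results from altering feature $m$; it may be negative. These numbers determine the two extreme values of $g$ at each distance from $\bz^n$, and no other values matter.

\begin{lem}[Closed Form]\label{lem:closed}
For every $\bt\in\R^M$,
\begin{equation}\label{eq:closed}
\max_{\bz\in\Z}\big\{f(g(\bt,\bz))-h(\bt,H(\bz,\bz^n))\big\}
=\max_{0\le k\le K,\ \mu=\pm1}\big\{f(\bar g+\mu S_k(\bc^\mu))-h(\bt,k)\big\}.
\end{equation}
\end{lem}

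The main theorem needs nothing else about the discrete features. Before turning to it, we record that~\eqref{eq:closed} can also be written as an explicit system of convex constraints.

\begin{prop}[Polynomial-Size Reformulation]\label{prop:compact}
A pair $(\bt,\bsig)$ satisfies all constraints of group $(n,i)$ in~\eqref{eq:unified} if and only if there are real numbers $b^\mu_m$, $t^\mu_k$ and $v^\mu_k$ such that, for both $\mu\in\{\pm1\}$,
\begin{equation}\label{eq:compact}
\begin{array}{l@{\qquad}l}
b^\mu_m\ge\mu\,[g(\bt,\bz)-g(\bt,\bz^n)] & \forall m\in[K],\ \forall\bz\in\mathcal{N}_m\\[1.5mm]
v^\mu_k\ge k\,t^\mu_k+\sum_{m\in[K]}\max\{b^\mu_m-t^\mu_k,\,0\} & \forall k\in\{0,\dots,K\}\\[1.5mm]
f(g(\bt,\bz^n)+\mu v^\mu_k)-h(\bt,k)\le\sigma_n & \forall k\in\{0,\dots,K\}.
\end{array}
\end{equation}
\end{prop}

Once the positive parts are linearized, each group has $\mathcal{O}(K^2)$ auxiliary variables, $\mathcal{O}(M_{\mathrm{z}}+K^2)$ linear constraints and $2K+2$ further convex constraints. If $f_0$, $f_{ni}$, $-h_{ni}$ and $\Theta$ have conic representations of polynomial size, then so does problem~\eqref{eq:unified}. This includes the logistic, smooth hinge and Huber losses, which are not piece-wise affine.

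\section{Complexity Analysis}\label{sec:complexity}

We now state the main theorem.

\begin{thm}[Polynomial-Time Solvability]\label{thm:main}
Let $f_0$, $f_{ni}$ and $h_{ni}$ be computable, and let $\Theta$ be a compact, full-dimensional set with a polynomial-time weak separation oracle. Given a rational $\delta>0$, one can compute in polynomial time a pair $(\bt,\bsig)$ such that $\bt$ is within distance $\delta$ of $\Theta$, all other constraints of~\eqref{eq:unified} hold exactly, and $f_0(\bt,\bsig)$ exceeds the optimal value of~\eqref{eq:unified} by at most $\delta$.
\end{thm}

In particular, problem~\eqref{eq:unified} is solved to $\delta$-accuracy, so Theorem~\ref{thm:main} contains Theorem~3 of \citet{BSW26}. Access to function values is implicit in that theorem, whose algorithm evaluates the constraints. Its explicit hypothesis that subgradients are available is not needed here.

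The idea of the proof is as follows. For fixed $\bt$, the constraints merely bound $\bsig$ from below by a vector $\bs(\bt)$, and the best choice is $\bsig=\bs(\bt)$. Hence~\eqref{eq:unified} minimizes the convex function $f_0(\bt,\bs(\bt))$ over $\Theta$. Lemma~\ref{lem:closed} evaluates this function, and an oracle for $\Theta$ is given by assumption.

Our second theorem concerns regularization. Following \citet{BSW26}, a regularizer is a function of $\bbeta$ that does not depend on the training samples. It may depend on all other parameters.

\begin{thm}[No Equivalent Regularizer]\label{thm:reg}
Let $K\ge1$. Fix any $N\ge1$, $\epsilon>0$, $p\ge1$, $\kz>0$ and $\ky\in(0,\infty]$, and any loss $L$ as in Section~\ref{sec:model}. For classification as well as regression, there is no function $\mathfrak{R}$ such that~\eqref{eq:dro} equals $\mathbb{E}_{\widehat{\mathbb{P}}_N}[l_{\bbeta}]+\mathfrak{R}(\bbeta)$ for all $\bbeta$ and all datasets of size $N$. The same is true of the limit of~\eqref{eq:dro} as $\ky\to\infty$.
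\end{thm}

Piece-wise affine convex losses are Lipschitz continuous, so this contains Theorem~4 of \citet{BSW26}, which requires $\epsilon$ to be large and $M_{\mathrm{x}}\ge1$. Intuitively, the adversary gains nothing from altering discrete features that already take their worst values, but gains a lot otherwise. A regularizer cannot tell these situations apart.

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The proof of the main theorem in \citet{BSW26} has four stages. It first verifies an algorithm for the most violated constraint through a chain of combinatorial subproblems. It then builds a separation oracle for the feasible region in $(\bt,\bsig)$-space. Next, it truncates $\bsig$ and checks that the region is a circumscribed convex body. Finally, it applies Corollary~4.2.7 of \citet{GLS88}.

In our proof, the first stage shrinks to Lemma~\ref{lem:closed}, which uses the same idea but only has to deliver a value. The second and third stages disappear, because no algorithm is ever applied to the feasible region of~\eqref{eq:unified}. The state space, Bellman equations and path formulation of \citet{SJGV25} are not needed either; that machinery does, however, accommodate unequal feature costs, which lie outside~\eqref{eq:unified}. Our two estimates~\eqref{eq:error} and~\eqref{eq:ball} below settle points that the original proof leaves implicit: irrational function values, a nonlinear $f_0$, and suboptimality relative to all feasible points rather than interior ones.

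The fourth stage cannot be removed, since the theorem includes linear optimization over $\Theta$ as the case $f_{ni}=h_{ni}=0$. We cite results from the same chapter of \citet{GLS88}. They go further than Corollary~4.2.7 in that they work with function values alone, but they say nothing about evaluating a maximum of exponentially many terms. Moreover, their extra strength serves only to weaken the hypotheses. Given exact values and subgradients, Appendix~B proves Theorem~\ref{thm:main} without citing any result on optimization.

The earlier proof of Theorem~\ref{thm:reg} passes to the dual reformulations, identifies the optimal multiplier for large $\epsilon$, and studies the slope of $L$ as one sample moves to infinity. Ours bounds~\eqref{eq:dro} directly, once from above and once from below.

\section{Conclusions}\label{sec:conclusions}

Mixed-feature Wasserstein learning is tractable because its optimal slack variables can be written down explicitly. The same formula gives a convex program of polynomial size. We have not tested this program numerically, and it remains to be seen when it is faster than the cutting plane scheme of \citet{BSW26} or the graph formulation of \citet{SJGV25}.

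\section*{Appendix A: Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:closed}]
Since $g$ is affine in $\bz$, the changes caused by different features add up. Since $\Z$ is a product set, they can be chosen independently. Among the vectors that differ from $\bz^n$ exactly on a set $J\subseteq[K]$, the largest value of $\mu[g(\bt,\bz)-\bar g]$ is therefore $\sum_{m\in J}c^\mu_m$. Hence $\bar g+S_k(\bc^{+1})$ and $\bar g-S_k(\bc^{-1})$ are the largest and the smallest value of $g(\bt,\cdot)$ on $\{\bz\in\Z:H(\bz,\bz^n)=k\}$. On this set the term $h$ is constant, and the convex function $f$ is largest at one of these two values. Maximizing over $k$ gives~\eqref{eq:closed}.
\end{proof}

The proof of Theorem~\ref{thm:main} uses the following standard fact, which is unrelated to the structure of~\eqref{eq:unified}.

\begin{lem}[Convex Minimization]\label{lem:min}
Let $\Theta$ be as in Theorem~\ref{thm:main}, let $F:\R^M\to\R$ be convex and computable, and let $F^\star=\min_\Theta F$. Given a rational $\delta>0$, one can compute in polynomial time a rational $\bt$ within distance $\delta$ of $\Theta$ such that $F(\bt)\le F^\star+\delta$.
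\end{lem}

We read it off from two results of \citet{GLS88}, each of which provides an oracle-polynomial time algorithm.
\begin{enumerate}
\item[\emph{(a)}] \emph{Theorem 4.6.1.} From $r$, $R$ and a weak separation oracle, one can compute an ellipsoid containing $\Theta$ whose concentric copy, shrunk by the factor $(M+1)\sqrt M$, lies in $\Theta$. In particular, the ball of radius $r/(M(M+1))$ around its center lies in $\Theta$.
\item[\emph{(b)}] \emph{Theorem 4.3.13.} Suppose that $R$, a ball inside $\Theta$ and a weak membership oracle for $\Theta$ are given (a weak separation oracle provides one), along with an oracle that approximates a convex function $F:\R^M\to\R$ to any precision. For rational $\eta>0$, one can compute a rational $\bt$ within distance $\eta$ of $\Theta$ such that $F(\bt)\le F(\bt')+\eta$ for all $\bt'$ in the $\eta$-interior of $\Theta$.
\end{enumerate}

\begin{proof}[\bf Proof of Lemma~\ref{lem:min}]
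We only have to choose $\eta$. Assume $\delta\le1$, and compute a rational $C\ge1$ with $F(\pm MR\,\mathbf{e}_j)\le F(\bm0)+C/2$ for all $j\in[M]$. The convex hull of these $2M$ points contains $\mathcal{B}(\bm0,R)$. On this ball we thus have $F(\bt)\le F(\bm0)+C/2$ and $F(\bt)\ge2F(\bm0)-F(-\bt)\ge F(\bm0)-C/2$, so $F\le F^\star+C$ on $\Theta$. Contract $\Theta$ towards a minimizer of $F$ with ratio $\delta/(2C)$. By convexity, the image lies in $\Theta$ and $F\le F^\star+\delta/2$ on it. For $\eta=\delta r/(8C)$, there is therefore a point $\bt^\circ$ with
\begin{equation}\label{eq:ball}
\mathcal{B}(\bt^\circ,4\eta)\subseteq\{\bt\in\Theta:F(\bt)\le F^\star+\delta/2\}.
\end{equation}
Now \emph{(a)} and \emph{(b)} yield a point $\bt$ within distance $\eta$ of $\Theta$ with $F(\bt)\le F(\bt^\circ)+\eta\le F^\star+\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For $\bt\in\R^M$, define
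\[
s_n(\bt)=\max\Big\{0,\ \max_{i\in\mathcal{I},\,\bz\in\Z}\big[f_{ni}(g_{ni}(\bt,\bz))-h_{ni}(\bt,H(\bz,\bz^n))\big]\Big\},
\qquad
F(\bt)=f_0(\bt,\bs(\bt)).
\]
Each $s_n$ is a maximum of convex functions, and $f_0$ is convex and non-decreasing in $\bsig$. Thus $F$ is convex. The constraints of~\eqref{eq:unified} read $\bt\in\Theta$ and $\bsig\ge\bs(\bt)$, so the optimal value of~\eqref{eq:unified} is $\min_\Theta F$.

The right-hand side of~\eqref{eq:closed} involves $M_{\mathrm{z}}+1$ values of $g$, two sorted lists and $2K+2$ terms. Hence $\bs$ is computable: for rational $\bt$ and $\eta\in(0,1]$, we can find in polynomial time a rational $\bsig^\eta$ with $\bs(\bt)\le\bsig^\eta\le\bs(\bt)+\eta\mathbf{1}$. Monotonicity and convexity of $f_0$ give
\begin{equation}\label{eq:error}
0\le f_0(\bt,\bsig^\eta)-F(\bt)
\le\eta\,[f_0(\bt,\bs(\bt)+\mathbf{1})-F(\bt)]
\le\eta\,[f_0(\bt,\bsig^1+\mathbf{1})-f_0(\bt,\bm0)].
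\end{equation}
The last bracket does not depend on $\eta$ and can be bounded from above in polynomial time. The error in~\eqref{eq:error} can therefore be brought below any prescribed tolerance with an $\eta$ of polynomial encoding length, and so $F$ is computable.

Apply Lemma~\ref{lem:min} with accuracy $\delta/2$ to obtain $\bt$. Then choose $\eta$ so that the error in~\eqref{eq:error} is at most $\delta/2$, and return $(\bt,\bsig^\eta)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:compact}]
For every $\bc\in\R^K$ and $t\in\R$, we have $S_k(\bc)\le kt+\sum_m\max\{c_m-t,0\}$. Equality holds if $t$ is the $k$-th largest entry of $\bc$, or the largest entry when $k=0$. The first two lines of~\eqref{eq:compact} thus force $v^\mu_k\ge S_k(\bc^\mu)$, and they permit equality for all $k$ and $\mu$ at once. If the constraints of the group hold, then this choice satisfies the third line by Lemma~\ref{lem:closed}.

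Conversely, let~\eqref{eq:compact} hold and let $H(\bz,\bz^n)=k$. By the proof of Lemma~\ref{lem:closed}, the value $g(\bt,\bz)$ lies in the interval $[\bar g-v^{-1}_k,\ \bar g+v^{+1}_k]$, where the superscripts indicate $\mu$. The third line bounds $f$ by $\sigma_n+h(\bt,k)$ at both endpoints, and convexity extends this bound to the whole interval.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:reg}]
Let $\alpha=\min\{1,\epsilon/\kz\}$. A non-constant convex function on $\R$ is unbounded above, so there is $v\in\R$ with $L(v)\ge L(-v)$ and
\begin{equation}\label{eq:v}
\alpha\,[L(v)-L(0)]>\lip(L)\,\epsilon/\ky ,
\end{equation}
where $\epsilon/\infty=0$. Take $\bbeta_{\mathrm{x}}=\bm0$ and $\bbeta_{\mathrm{z}}=v\,\mathbf{e}_1$. In classification, set $y^\circ=1$ and $\beta_0=0$. In regression, pick any $y^\circ\in\mathbb{Y}$ and set $\beta_0=y^\circ$. With $\zeta=\mathbf{e}_1^\top\bz\in\{0,1\}$, the loss is $L(yv\zeta)$ or $L(v\zeta+y^\circ-y)$, respectively. In both cases,
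\[
l_{\bbeta}(\bx,\bm0,y^\circ)=L(0),\qquad
l_{\bbeta}(\bx,\mathbf{e}_1,y^\circ)=L(v),\qquad
l_{\bbeta}(\bx,\bz,y)\le L(v)+\lip(L)\,\dy(y,y^\circ).
\]

Suppose that $\mathfrak{R}$ exists, and fix any $\bx^1,\dots,\bx^N\in\mathbb{X}$. For the samples $(\bx^n,\mathbf{e}_1,y^\circ)$, every $\mathbb{Q}$ in the ball satisfies $\mathbb{E}_{\mathbb{Q}}[\dy(y,y^\circ)]\le\epsilon/\ky$. Hence $\mathfrak{R}(\bbeta)\le\lip(L)\,\epsilon/\ky$. For the samples $(\bx^n,\bm0,y^\circ)$, moving a fraction $\alpha$ of each atom to $(\bx^n,\mathbf{e}_1,y^\circ)$ costs $\alpha\kz\le\epsilon$. Hence $\mathfrak{R}(\bbeta)\ge\alpha[L(v)-L(0)]$. The two bounds contradict~\eqref{eq:v}.

For the limit, choose $v$ to satisfy~\eqref{eq:v} at $\ky=1$. The bounds on the two worst-case expectations hold for every $\ky$ with this fixed $\bbeta$, so the contradiction persists as $\ky\to\infty$.
\end{proof}

\section*{Appendix B: Convex Minimization from First Principles}

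This appendix is not needed for the proofs above. It shows that the citations \emph{(a)} and \emph{(b)} can be dropped when exact rational values and subgradients of $f_0$, $f_{ni}$ and $-h_{ni}$ are available in polynomial time.

In that case, the function $F$ from the proof of Theorem~\ref{thm:main} has exact values and subgradients as well. Indeed, a maximizer $(k,\mu)$ in~\eqref{eq:closed} identifies a maximizing $\bz$, and thus a term that attains the maximum in $s_n(\bt)$. Let $\bm{d}_n$ be a subgradient of that term at $\bt$, and let $(\bm{d}_0,\bm\pi)$ be a subgradient of $f_0$ at $(\bt,\bs(\bt))$. Since $f_0$ is non-decreasing in $\bsig$, the vector $\bm{d}_0+\sum_n\max\{\pi_n,0\}\,\bm{d}_n$ is a subgradient of $F$.

It remains to prove Lemma~\ref{lem:min} for such functions. We use a variant of the ellipsoid method of Shor, Yudin and Nemirovski \citep[see][Chapter~3]{GLS88}. The additive matrix update is in the spirit of \citet{BT85}, and the one-step estimate is that of the online Newton step \citep{HAK07}.

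\begin{proof}[\bf Proof of Lemma~\ref{lem:min} with exact values and subgradients]
Take $\eta$ and $\bt^\circ$ from~\eqref{eq:ball}, whose derivation used only convexity. Set $\gamma=1/(4M)$ and $q=1+4\gamma^4$. Fix an integer $T=\mathcal{O}(M^3\log(MR/\eta))$ with
\begin{equation}\label{eq:T}
\exp(T\gamma^2/4)>(1+TR^2/\eta^2)^M,
\end{equation}
and let $\ell$ be the least positive integer with $2^{T-\ell}MR\le\eta$. Start from $\bt=\bm0$ and $A=R^{-2}I$, and repeat the following steps $T$ times.
\begin{enumerate}
\item Call the oracle for $\Theta$ with $(\bt,\eta)$. If it returns a vector, call it $\bw$. Otherwise record $\bt$, and let $\bw$ be a subgradient of $F$ at $\bt$, scaled so that $\lVert\bw\rVert_\infty=1$. If that subgradient is zero, then $\bt$ minimizes $F$ on $\R^M$; return it and stop.
\item Round the entries of $\bw$ towards zero to multiples of $2^{-\ell}$, which preserves $\lVert\bw\rVert_\infty=1$. Set $\ba=2^j\bw$, where $j$ is the integer for which $\gamma^2<\ba^\top A^{-1}\ba\le4\gamma^2$.
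\item With $B=A+\ba\ba^\top$, replace $\bt$ by $\bt-\gamma B^{-1}\ba$ and $A$ by $B/q$.
\end{enumerate}
At the end, return a recorded point with the smallest value of $F$. All recorded points lie within distance $\eta\le\delta$ of $\Theta$.

\emph{Running time.} Since $\ba\ba^\top\preceq4\gamma^2A$, each new matrix lies between $A/2$ and $2A$ in the semidefinite order. The eigenvalues of $R^2A$ thus stay in $[2^{-T},2^T]$. It follows that $|j|$ and the encoding length of $\ba$ obey one polynomial bound in all rounds. Every $A$ and $B$ is a sum of at most $T+1$ matrices of the form $q^{-t}R^{-2}I$ or $q^{-t}\ba\ba^\top$ with $0\le t\le T$, and every $\bt$ is a sum of at most $T$ vectors $-\gamma B^{-1}\ba$. Exact rational arithmetic therefore takes polynomial time.

\emph{Correctness.} Suppose that no point with $F\le F^\star+\delta$ is recorded. We claim that $\bu=\bt-\bt^\circ$ always satisfies $\bu^\top A\bu\le1$. This is true initially; assume it at the start of a round.

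Before rounding, $\bw^\top\bt'\le\bw^\top\bt+\eta$ for all $\bt'\in\mathcal{B}(\bt^\circ,3\eta)$. Both cases follow from~\eqref{eq:ball}: such a point $\bt'$ lies in the $\eta$-interior of $\Theta$, and $F(\bt')<F(\bt)$ if $\bt$ is recorded. Maximizing over $\bt'$ gives $\bw^\top\bu\ge3\eta\lVert\bw\rVert_2-\eta\ge2\eta$. The eigenvalue bound gives $\lVert\bu\rVert_2\le2^TR$, so rounding changes $\bw^\top\bu$ by at most $2^{T-\ell}MR\le\eta$. Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:margin}
0<\eta\lVert\ba\rVert_\infty\le\ba^\top\bu\le\sqrt{\ba^\top A^{-1}\ba}\,\sqrt{\bu^\top A\bu}\le2\gamma .
\end{equation}
Using $B^{-1}\preceq A^{-1}$, we obtain
\[
(\bu-\gamma B^{-1}\ba)^\top B\,(\bu-\gamma B^{-1}\ba)
=\bu^\top A\bu+(\ba^\top\bu)(\ba^\top\bu-2\gamma)+\gamma^2\ba^\top B^{-1}\ba
\le1+4\gamma^4=q,
\]
which proves the claim.

By~\eqref{eq:margin}, every round has $\lVert\ba\rVert_2\le2\gamma\sqrt M/\eta\le1/\eta$. The final matrix thus satisfies $\det(R^2A)\le(1+TR^2/\eta^2)^M$. On the other hand, $\det(R^2A)$ starts at $1$, and each round multiplies it by
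\[
\frac{1+\ba^\top A^{-1}\ba}{q^M}\ \ge\ \exp\big(\gamma^2/2-4M\gamma^4\big)\ \ge\ \exp(\gamma^2/4).
\]
This contradicts~\eqref{eq:T}.
\end{proof}

\end{document}
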